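\documentclass{article}

\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}{{\underline r}}
\newcommand{\ls}{{\underline s}}
\newcommand{\ur}{\bar{r}}
\newcommand{\us}{\bar{s}}

\begin{document}

\title{Exponential Tauberian Bounds from the Inequality of Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Let $X\geq0$ be a random variable, $0<\alpha<1$ and
  $1/\alpha=1/\beta+1$.  A theorem of Voss gives sharp relations
  between the upper and lower limits of
  $\lambda^{-\alpha}\log E(\e^{-\lambda X})$ as $\lambda\to\infty$ and
  those of $\eps^\beta\log P(X\leq\eps)$ as $\eps\downarrow0$.  We give
  a short proof of this theorem.  The Laplace transform of~$X$ is a
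  tail probability of a weighted geometric mean of $X^{-\beta}$ and an
  independent exponential variable, and all the bounds follow by
  comparing this mean with the minimum, the arithmetic mean and the
  maximum.  The same representation shows that both bounds for the
  lower limits are attained.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

The less likely a positive random variable is to be small, the faster
its Laplace transform decays.  Tauberian theorems of exponential type
quantify this on a logarithmic scale.  Throughout the text we fix
$\alpha\in(0,1)$ and $\beta>0$ with $1/\alpha=1/\beta+1$.  The classical
result goes back to \citet{dB59}; see also
\citet[theorem~4.12.9]{BGT87}.  We quote it for orientation and will
not use it.

\begin{theorem}\label{debruijn}
  Suppose that $r,s\in(-\infty,0)$ are related by
  $|\alpha r|^{1/\alpha}=|\beta s|^{1/\beta}$.  Then, for every random
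  variable $X\geq0$,
  \[
    \lim_{\lambda\to\infty}\lambda^{-\alpha}\log E(\e^{-\lambda X})=r
    \quad\Longleftrightarrow\quad
    \lim_{\eps\downarrow0}\eps^\beta\log P(X\leq\eps)=s.
  \]
\end{theorem}

Results of this kind, including versions for limits of oscillation,
were developed by \citet{Ka78}, \citet{Kos99} and \citet{KK02}, and are
surveyed in \citet{Bi08}.  Without assuming that either limit exists,
\citet[theorem~3]{Vo09} showed that the relation between $r$ and~$s$
persists for the upper limits, and that for the lower limits it turns
into two sharp inequalities.  His proof, the only one of the full
statement known to us, combines the exponential Markov inequality, a
truncation of the Laplace transform, and the asymptotic evaluation of
an integral by the Laplace principle.  Sharpness of one inequality is
taken from theorem~\ref{debruijn}.  For the other he estimates the
Laplace transforms of a family of discrete distributions which come
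arbitrarily close to equality.

Here we derive all the bounds from the fact that, for two positive
numbers,
\[
  \text{minimum}\;\leq\;\text{geometric mean}\;\leq\;
  \text{arithmetic mean}\;\leq\;\text{maximum}.
\]
Section~2 writes the Laplace transform as a tail probability of a
geometric mean.  In section~3 each of the other three terms then gives
one bound, by a one-line tail estimate.  The Laplace principle and
theorem~\ref{debruijn} drop out of the argument, no function has to be
minimised, and $\lambda$ never has to be tuned to~$\eps$.  Sharpness is
shown by two distributions which give exact equality, and neither of
their Laplace transforms has to be computed.

The ingredients are familiar.  Reading a Laplace transform as a
probability, by means of an independent exponential time, is a standard
device of applied probability.  Tails of products of independent
Weibull-type variables were studied by \citet{AD11} and \citet{DFH13}.
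Bounding such a product by a sum, through the inequality of means
(Young's inequality), is also standard; see for example \citet{VAG21}.
Our estimates for the minimum and the maximum are the counterparts of
the Markov and truncation steps of \citet{Vo09}, and our second example
is his staircase distribution with more widely spaced atoms.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Laplace Transforms as Tail Probabilities}

In this section we bring both sides of the problem to the same form.
For a random variable $V$ with values in $[0,\infty]$ define the tail
rates
\[
  I(V)=\liminf_{t\to\infty}\frac{-\log P(V\geq t)}{t}
  \quad\text{and}\quad
  J(V)=\limsup_{t\to\infty}\frac{-\log P(V\geq t)}{t},
\]
where $\log0=-\infty$, so that $0\leq I(V)\leq J(V)\leq\infty$.  We
write $K$ for either of $I$ and~$J$.  Substituting $t/a$ for~$t$ shows
that $K(aV)=K(V)/a$ for every constant $a>0$.

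Let $X\geq0$ be a random variable and $A$ an event.  Enlarging the
probability space if necessary, take $T>0$ independent of $(X,1_A)$
with $P(T\geq t)=\e^{-t}$ for $t\geq0$.  With the convention
$0^{-\beta}=\infty$, put
\[
  W=\begin{cases}X^{-\beta}&\text{on $A$,}\\0&\text{otherwise,}\end{cases}
  \qquad\text{and}\qquad
  Y=T^\alpha W^{1-\alpha}.
\]

\begin{lemma}\label{tails}
  For all $\eps,\lambda>0$,
  \[
    P(X\leq\eps,A)=P(W\geq\eps^{-\beta})
    \quad\text{and}\quad
    E(\e^{-\lambda X}1_A)=P(Y\geq\lambda^\alpha).
  \]
\end{lemma}

\begin{proof}
  The first identity is immediate.  Since $\beta(1-\alpha)=\alpha$, we
  have $Y=(T/X)^\alpha$ on~$A$ and $Y=0$ elsewhere.  Hence
  $P(Y\geq\lambda^\alpha)=P(T\geq\lambda X,A)=E(\e^{-\lambda X}1_A)$,
  by independence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Bounds for Upper and Lower Limits}

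We can now prove the theorem of \citet{Vo09}, with sharpness in the
slightly stronger form that equality occurs.

\begin{theorem}\label{main}
  Let $\alpha\in(0,1)$ and $1/\alpha=1/\beta+1$.  Given a random
  variable $X\geq0$ and an event~$A$ with $P(A)>0$, denote by
  $\ur,\lr\in[-\infty,0]$ the upper and lower limits of
  \[
    \lambda^{-\alpha}\log E(\e^{-\lambda X}1_A)
    \qquad\text{as $\lambda\to\infty$,}
  \]
  and by $\us,\ls\in[-\infty,0]$ the upper and lower limits of
  \[
    \eps^\beta\log P(X\leq\eps,A)\qquad\text{as $\eps\downarrow0$.}
  \]
  With $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$ we then
  have
  \begin{itemize}
  \item[a)] $|\alpha\ur|^{1/\alpha}=|\beta\us|^{1/\beta}$,
  \item[b)] $|\alpha\lr|^{1/\alpha}\leq|\beta\ls|^{1/\beta}
    \leq|\e^{H(\alpha)}\alpha\lr|^{1/\alpha}$.
  \end{itemize}
  For every prescribed value $\ls\in(-\infty,0)$, each of the two
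  inequalities in~b) is an equality for some~$X$, with $A$ the whole
  space.
\end{theorem}

Note that lemma~\ref{tails} identifies the four limits as
$|\ur|=I(Y)$, $|\lr|=J(Y)$, $|\us|=I(W)$ and $|\ls|=J(W)$.  Put
$c=\e^{H(\alpha)}=\beta^{1-\alpha}/\alpha$.  On raising a) and~b) to the
power~$\alpha$ and using $\alpha/\beta=1-\alpha$, we see that they are
equivalent to
\begin{equation}\label{goal}
  I(Y)=c\,I(W)^{1-\alpha}
  \quad\text{and}\quad
  J(W)^{1-\alpha}\leq J(Y)\leq c\,J(W)^{1-\alpha}.
\end{equation}

\begin{proof}
  For every $a>0$, the inequality of weighted means for $T$ and $aW$
  reads
  \begin{equation}\label{means}
    \min(T,aW)\;\leq\;a^{1-\alpha}Y\;\leq\;\alpha T+(1-\alpha)aW
    \;\leq\;\max(T,aW).
  \end{equation}
  It remains true where $W=0$ or $W=\infty$.

  \smallskip
  \emph{The minimum.}  Let $K(W)<\sigma<\infty$ and $a=\beta\sigma$.  By
  \eqref{means} and independence,
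  \[
    P(a^{1-\alpha}Y\geq t)\geq\e^{-t}P(aW\geq t)
    \qquad\text{for all $t>0$.}
  \]
  Thus $K(Y)/a^{1-\alpha}\leq1+K(W)/a\leq1+1/\beta=1/\alpha$, which
  gives $K(Y)\leq c\,\sigma^{1-\alpha}$.

  \smallskip
  \emph{The arithmetic mean.}  Let $0<\sigma<I(W)$ and $a=\beta\sigma$.
  The arithmetic mean in~\eqref{means} equals $\alpha(T+\sigma W)$, so
  $c\,\sigma^{1-\alpha}Y\leq T+\sigma W$.  As $P(T\geq u)\leq\e^{-u}$
  for all~$u$, including negative ones, conditioning on~$W$ yields
  \[
    P(c\,\sigma^{1-\alpha}Y\geq t)\leq P(T\geq t-\sigma W)
    \leq\e^{-t}E(\e^{\sigma W}).
  \]
  The constant
  $E(\e^{\sigma W})=1+\int_0^\infty\e^uP(\sigma W\geq u)\,du$ is finite
  because $I(\sigma W)>1$.  Thus $I(Y)\geq c\,\sigma^{1-\alpha}$.

  \smallskip
  \emph{The maximum.}  Let $0<\sigma<J(W)$ and $a=\sigma$.  Since
  $J(\sigma W)>1$, there are arbitrarily large~$t$ with
  $P(\sigma W\geq t)\leq\e^{-t}$.  For these~$t$, by~\eqref{means},
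  \[
    P(\sigma^{1-\alpha}Y\geq t)\leq P(T\geq t)+P(\sigma W\geq t)
    \leq2\e^{-t}.
  \]
  Thus $J(Y)\geq\sigma^{1-\alpha}$.

  \smallskip
  Letting $\sigma$ tend to $K(W)$, $I(W)$ and $J(W)$, respectively, we
  obtain
  \[
    K(Y)\leq c\,K(W)^{1-\alpha},\qquad
    I(Y)\geq c\,I(W)^{1-\alpha},\qquad
    J(Y)\geq J(W)^{1-\alpha}.
  \]
  If there is no admissible~$\sigma$, that is if $K(W)=\infty$,
  $I(W)=0$ or $J(W)=0$, the corresponding inequality is trivial.  This
  proves~\eqref{goal}.  The two examples below provide the cases of
  equality.
\end{proof}

In the examples $A$ is the whole space, and we specify $X=W^{-1/\beta}$
through~$W$.  It suffices to treat $|\ls|=J(W)=1$, because replacing $W$
by $W/\sigma$ multiplies both $J(Y)$ and $J(W)^{1-\alpha}$
by~$\sigma^{1-\alpha}$.

\medskip\noindent
\textbf{Example 1.}  Let $W$ be standard exponential.  Then
$I(W)=J(W)=1$, and \eqref{goal} gives $c=I(Y)\leq J(Y)\leq c$.  So the
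first inequality in~b) is an equality.

\medskip\noindent
\textbf{Example 2.}  Let $W$ be a standard exponential variable rounded
up to the next of the numbers $1!,2!,3!,\dots$\,.  Given $t>1$, choose
$n$ with $n!<t\leq(n+1)!$ and put $u=n!/t$ and $v=t/(n+1)!$.  Then
\[
  P(W\geq t)=P(W\geq t/v)=\e^{-n!}=\e^{-ut},
\]
so $J(W)=\limsup_{t\to\infty}u=1$.  Since $\alpha/\beta=1-\alpha$, the
independent events $\{W\geq t/v\}$ and $\{T\geq tv^{1/\beta}\}$ together
imply $Y\geq t$.  Hence
\[
  \frac{-\log P(Y\geq t)}{t}\leq u+v^{1/\beta}.
\]
Both terms on the right are at most~$1$, and the smaller one tends
to~$0$ as $t\to\infty$ because $uv=1/(n+1)$.  Therefore $J(Y)\leq1$,
and \eqref{goal} gives $J(Y)=1=J(W)^{1-\alpha}$.  So the second
inequality in~b) is an equality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
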